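# Does Random Assembly Reveal the Invariant Subgraph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning predicts from a subgraph whose relation to the label is stable across environments. Chen et al. showed that, without environment labels, environment augmentation can miss this subgraph, and they proposed assumptions on how spurious correlations vary. We show that the random assembly of the two subgraphs can replace all such assumptions. Suppose that a connected invariant subgraph with between $s$ and $\sigma$ nodes hangs by one edge from a random node of a connected spurious subgraph, in a graph with more than $3\sigma$ nodes. The joint law of the two subgraphs and the label is arbitrary. We prove that pooled data identify the invariant subgraph for every such law **if and only if $\sigma<2s$**. This holds for known placement rules, including uniform and preferential attachment. It also holds for unknown rules whenever a perfect featurizer exists. We obtain an exact test for the fidelity of environment generation, and a signed augmentation that is unbiased for every distribution. On $n$-node graphs with at most $k\ge2$ bridges, its sample complexity is of order $n^{2k-3}/\varepsilon^2$, which is optimal in general. If the invariant subgraph can be recognized in isolation, order $sn/\varepsilon$ unlabeled graphs suffice.

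## 1 Introduction

A graph classifier generalizes out of distribution (OOD) if it relies on the invariant subgraph $G_c$ and ignores the spurious subgraph $G_s$ [2, 3]. Environment labels would help to separate the two, but graph datasets seldom have them. A common substitute is to estimate both subgraphs and recombine them across samples [3, 4].

Chen et al. [1] asked whether such augmented environments are faithful. They showed that a wrong estimate can reinforce the spurious correlation, and that one pooled distribution can have two different invariant subgraphs. Their remedy is to restrict the correlations between the subgraphs and the label. Their data model has another ingredient, however: the two subgraphs are *assembled at random*. Environment generation uses this step whenever it builds a graph, but the existing analysis draws no information from it. This leads to our question:

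> *Can random assembly identify the invariant subgraph, with no assumption on the correlations?*

A size bound prevents us from exchanging $G_c$ and $G_s$, but it does not locate $G_c$. A graph with $n$ nodes can have on the order of $n/s$ pendant subgraphs of the right size. Any of them may predict the label better than $G_c$, may be a copy of $G_c$, or may itself have been placed at random.

We show that none of these competitors can imitate $G_c$ exactly, provided that the size of $G_c$ is known to within a factor of less than two. At a factor of two, exact imitation becomes possible.

Our contributions are the following:

- We prove this sharp threshold, for arbitrary node attributes and arbitrary dependence among $G_c$, $G_s$ and the label (Theorem 4.1). One training environment is enough.
- We show that a featurizer produces correctly distributed subgraphs exactly when cutting and reassembling each graph preserves the data distribution (Corollary 4.3).
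- We construct an unbiased augmentation with matching upper and lower sample bounds (Theorem 4.4), and a much cheaper learner for recognizable motifs (Theorem 4.5).

## 2 Background and Preliminaries

Notation is collected in Appendix A, and all proofs are in Appendix C.

**OOD generalization on graphs.** Graphs are finite and simple, with node attributes $X$. Each environment $e$ has its own law of $(G_c,G_s,Y)$, and the law of $(G_c,Y)$ is common to all environments. The learner receives i.i.d. samples $(G,Y)$ from a mixture of environments and wants to minimize the worst-case risk $\sup_e R^e(f)$. A *featurizer* selects a subgraph of $G$. We allow $G_s$ to depend on $(G_c,Y)$ in any way, which covers the FIIF, PIIF and mixed shifts of [1, 2]. Environment generation joins the estimated $G_c$ of sample $i$ to the estimated $G_s$ of sample $j$ and assigns the label $Y_i$.

**Invariant learning without environment labels.** Lin et al. [5] proved that invariant features are not identifiable from pooled data in general. CIGA [2] and DisC [6] assume opposite orderings of the invariant and spurious correlation strengths. GALA [1] assumes *variation sufficiency* (the spurious correlation changes across training environments) and *variation consistency* (the two strengths differ in each environment). Its guarantee also assumes a fixed size of $G_c$ and a suitable partition of the data.

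Among other approaches, LECI [7] uses environment labels, and EQuAD [8] relies on a bias of infomax training toward the spurious subgraph. The recent criterion of Qiu et al. [9] requires $G_s\perp Y\mid G_c$, which excludes PIIF shifts, and guarantees only that the selected subgraph contains $G_c$. We identify $G_c$ exactly and impose no condition involving the label. In exchange, we make an assumption about the assembly.

**Related ideas.** In vision, objects have been segmented by requiring that moving them keeps the image realistic [11, 12]. Our tests apply that idea to graphs and prove that it has a unique solution. Correcting a loss by a left inverse of a known channel comes from learning with corrupted labels [13, 14]. Here the difficulty is to prove that the inverse exists and to bound it.

Our negative examples use the pre-Lie identity for grafting trees [15]. Foissy [16] and Chapoton [17] proved freeness results for grafting onto rooted trees. Our host graphs have no root, so in general no node is known to be spurious. Pouzet and Thiéry [18] posed a related rank problem for forests and trees, in which both endpoints of the added edge vary. Our operator fixes one endpoint, and its injectivity depends on the allowed sizes.

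## 3 Pitfalls of Subgraph Identification

We study two-piece graphs [1] with arbitrary pieces. The assembly step is modelled on the standard motif benchmarks [3, 10].

**Definition 3.1 (Anchored two-piece graphs).** Fix integers $1\le s\le\sigma$. Each environment generates data as follows.

(a) Draw $(G_c,G_s,Y)$ from any law under which both graphs are connected, $G_c$ has a marked root, and $s\le|G_c|\le\sigma$.

(b) Draw a node $z$ of $G_s$. Given $(G_c,G_s,Y)$, every node has positive probability.

(c) Join the root to $z$ and erase the mark. Call the result $G=G_c\circ_z G_s$.

A mixture of such environments has the same form. We call $F=(G_c,G_s)$ the *split* and $z$ the *placement*.

A *side* of a connected graph is one of the two components left by deleting a bridge, rooted at its endpoint of that bridge. A *limb* is a side with between $s$ and $\sigma$ nodes. The limbs of $G$ are the candidates for $G_c$, and from now on a featurizer selects a limb. There are three obstacles to selecting the right one.

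### 3.1 Pitfalls of small spurious subgraphs

The first is the exchange of the two pieces, as in [1, 5]. The numerical example of Lin et al. [5] shows that the variation assumptions do not remove it.

**Proposition 3.2.** *There are two families of environments with $|G_c|=|G_s|=s$ and uniform placement, both satisfying variation sufficiency and variation consistency, that have the same pooled law of $(G,Y)$ and opposite invariant subgraphs.*

### 3.2 Pitfalls of loose size bounds

The second obstacle persists however large $G_s$ is.

**Proposition 3.3.** *Let $\sigma\ge2s$ and $n>3\sigma$. There are two processes on $n$-node graphs with uniform placement and the same law of $(G,Y)$ but different laws of $G_c$. In each process $G_c$ is a function of $G$. The two invariant subgraphs are disjoint with probability $1-2s/n$.*

The construction uses two motifs of size $s$. When one lands on the other, the pair passes for a single motif of size $2s$. These two propositions motivate the following assumption.

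**Assumption 3.4 (Size resolution).** $\sigma<2s$, and every graph has more than $3\sigma$ nodes.

The fixed size assumed in [1, Theorem 4.1] is the case $\sigma=s$.

### 3.3 Challenges of unknown placement

Finally, let $s=\sigma=1$ and let $G$ be a uniform random tree on nodes with distinct attributes. Any rule that selects each leaf with positive probability explains $G$ as in Definition 3.1. Something must therefore be assumed about the placement or about the featurizer. Either suffices.

**Assumption 3.5.** At least one of the following holds.

- **(K) Known placement.** In every environment, $P(z\mid G_c,G_s,Y)\propto W(G_c\circ_zG_s)$ for a known positive function $W$ on graphs.
- **(E) Extractability.** Some featurizer $g^*$ satisfies $g^*(G)=G_c$, as a set of nodes, almost surely.

Uniform placement has $W=1$, and preferential attachment has $W(G)=\prod_v(\deg v-1)!$. Condition (E) says that the featurizer sought by invariant graph learning exists. Under (E), the placement probabilities are unknown and may depend on the label and the environment.

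## 4 Learning Invariant Graph Representations by Reassembly

### 4.1 Learning from the assembly

Call a graph *possible* if its edge set has positive probability given its node attributes. Call a featurizer $g$ *stable* if, for almost every $G$, moving the limb $g(G)$ to any node outside it gives a possible graph on which $g$ selects the same limb.

**Theorem 4.1.** *Consider Definition 3.1 on graphs with more than $3\sigma$ nodes. If $\sigma<2s$, then:*

*(i) Under (K), the pooled law of $(G,Y)$ determines the pooled law of $(G_c,G_s,Y)$. In particular, it determines the invariant mechanism $P(Y\mid G_c)$.*

*(ii) Under (E), $g^*$ is the only stable featurizer, up to null sets. In particular, it is determined by the null sets of the law of the unlabeled graph $G$.*

*If $\sigma\ge2s$, both conclusions fail, even when (K) and (E) hold together.*

Thus neither variation assumption is needed in this model. The impossibility proofs in [1] exchange the two pieces, so they do not apply under Assumption 3.4.

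Both parts follow from one combinatorial fact. Fix a set of $n$ nodes. A *split* of it is a pair $(a,b)$ of connected graphs on complementary node sets, where $a$ is rooted and $s\le|a|\le\sigma$. For a real function $u$ on splits and a connected graph $T$ on these nodes, put

$$
(Uu)(T)=\sum_{L\text{ a limb of }T}u(L,\,T-L). \tag{1}
$$

**Lemma 4.2.** *If $\sigma<2s$ and $n>3\sigma$, then $U$ is injective.*

If $Uu=0$, every placement of a split with nonzero value must contain a second such split. The proof uses this to move limbs until the graph becomes a chain of $m$ large parts. Moving a limb from the back of the chain to the front changes the sign of $u$, so a full rotation gives a factor $(-1)^m$. A second rotation, with one limb riding on the others, reaches the same split with a factor $(-1)^{m-1}$. The value must therefore be zero.

The lemma also gives a test for fidelity that involves only observed quantities.

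**Corollary 4.3 (Fidelity test).** *Assume Assumption 3.4 and (K). Let a possibly randomized rule select a limb from $(G,Y)$. Let $\widehat F$ be the resulting split, and let $\widetilde G$ be a fresh assembly of $\widehat F$. Then*

$$
(\widetilde G,Y)\overset{d}{=}(G,Y)\quad\Longleftrightarrow\quad(\widehat F,Y)\overset{d}{=}(F,Y).
$$

*A rule that passes this test exists. For any such rule, environment generation from samples $i\ne j$ has the same law as generation from the true subgraphs. If (E) also holds, any such rule equals $g^*$ almost surely.*

### 4.2 Practical implementations

Under (K), fix the nodes and their attributes, and let $K(T,F)$ be the probability that the split $F$ is assembled into $T$. Then

$$
K=\operatorname{diag}(W)\,U\operatorname{diag}(1/Z_W),\qquad Z_W(a,b)=\sum_{z\in b}W(a\circ_zb). \tag{2}
$$

By Lemma 4.2, $K$ has a left inverse $R$, which does not depend on the data distribution. Let $\psi_f(F,y)\in[0,1]$ be any loss that we could evaluate if the split were known. Since $RK=I$,

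$$
\mathbb E\Big[\sum_{F'}R(F',G)\,\psi_f(F',Y)\;\Big|\;F,Y\Big]=\psi_f(F,Y). \tag{3}
$$

> **Algorithm 1: Signed environment augmentation**
> 1. Replace each sample $(G_i,Y_i)$ by all splits $F'$ of its nodes, with weights $R(F',G_i)$.
> 2. Return the $f\in\mathcal F$ that minimizes $\sum_i\sum_{F'}R(F',G_i)\,\psi_f(F',Y_i)$.

The weights may be negative. For OOD generalization, fix a countable family $\mathcal B$ of spurious subgraphs. Let $\psi_f((a,b),y)$ be the supremum of the loss of $f$ over all ways of joining $a$ to a member of $\mathcal B$ by one edge. Then $\mathbb E\psi_f=\sup_eR^e(f)$, where $e$ ranges over all environments with the given law of $(G_c,Y)$ and with $G_s\in\mathcal B$. So Algorithm 1 minimizes an unbiased estimate of the worst-case risk itself.

A simpler method applies when $G_c$ can be recognized without its context. A *detector* accepts or rejects a rooted attributed graph. Let $\mathcal D$ be a class of detectors.

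> **Algorithm 2: Unique-limb detection**
> 1. Keep the detectors in $\mathcal D$ that accept exactly one limb of every training graph.
> 2. Among them, return one that maximizes the total size of the accepted limbs.

### 4.3 Theoretical analysis

Let $N$ be the sample size, let $\mathcal F$ and $\mathcal D$ be finite, and let $\varepsilon,\delta\in(0,1)$.

**Theorem 4.4.** *Assume Assumption 3.4 and uniform placement. Suppose that graphs have at most $n$ nodes and at most $k\ge2$ bridges. There is a constant $C=C(k,\sigma)$ with the following properties.*

*(i) For a suitable $R$, if $N\ge C\,n^{2k-3}\varepsilon^{-2}\log(2|\mathcal F|/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns $\hat f$ with $\mathbb E\psi_{\hat f}\le\min_f\mathbb E\psi_f+\varepsilon$.*

*(ii) Let $s\ne2$, $n\ge C$ and $\varepsilon\le1/C$. There is a class of two classifiers of $G_c$, with the 0–1 loss, for which any learner that meets this guarantee for all processes with $\delta=1/4$ needs $N\ge n^{2k-3}/(C\varepsilon^2)$.*

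The restriction $s\ne2$ arises only because no connected graph on two nodes is bridgeless. The hard instances hide randomly placed look-alikes of $G_c$ inside $G_s$. Without look-alikes the dependence on $k$ disappears, and the placement rule need not be known.

**Theorem 4.5.** *Assume Assumption 3.4, and suppose that every placement has probability at least $\gamma$ given the split. Suppose that some detector in $\mathcal D$ almost surely accepts $G_c$ and no other limb. If*

$$
N\ge\frac{24s}{\gamma\varepsilon}\log\frac{2|\mathcal D|}{\delta},
$$

*then with probability at least $1-\delta$, the output of Algorithm 2 accepts exactly $G_c$ on a fresh graph with probability at least $1-\varepsilon$.*

For uniform placement we may take $\gamma=1/n$. Algorithm 2 uses neither environment labels nor class labels.

## 5 Conclusions

For a motif attached at a random node of a large host, the size range of the motif decides whether pooled data always identify it. The threshold is a factor of two. Below it, no assumption on spurious correlations is needed, the fidelity of environment generation can be tested, and the worst-case risk has an unbiased estimator.

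# Appendix

## A Notations

| Symbol | Definition |
|---|---|
| $\lvert a\rvert$ | the number of nodes of $a$ |
| $a\circ_zb$ | the graph obtained by joining the root of $a$ to the node $z$ of $b$ |
| $F=(a,b)$ | a split |
| small side | a side with fewer than $s$ nodes |
| block | a component left after deleting all bridges |
| $U,\ K,\ R$ | the operator (1), the assembly matrix (2), and a left inverse of $K$ |

Graphs observed up to isomorphism are given a uniformly random node numbering. After conditioning on the numbered nodes and their attributes, there are only finitely many graphs and splits.

## B Limitations and Future Directions

Our theorems identify the piece that was placed at random. That this piece is the invariant one is part of the model. Both pieces must be connected, they are joined by one edge, and edges carry no attributes. Theorem 4.1(i) and equation (3) survive any further known invertible noise, such as independent edge flips with probability other than $1/2$. Unknown attachments by several edges remain open, as do valence constraints that forbid some placements.

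We do not claim that the bound $3\sigma$ is optimal. We give no useful bound on $C(k,\sigma)$, and no efficient way to compute $R$ when $k$ is large. The paper contains no experiments.

## C Proofs for Theorems and Propositions

### C.1 Proof of Proposition 3.2

Let $Y$ be a uniform sign. Take two connected pieces with $s$ nodes each, distinguished by their attributes. Given $Y$, each piece independently carries a noisy copy of $Y$ as a further attribute. Choose both the root and the placement uniformly, so that the assembly is symmetric in the two pieces.

In the first family, piece 1 is invariant with flip probability $0.25$. Piece 2 has flip probability $0.1$ or $0.2$ in two equally likely environments. In the second family, piece 2 is invariant with flip probability $0.15$, and piece 1 has flip probability $0.2$ or $0.3$.

In both families the spurious flip probability varies and stays on one side of the invariant one. Both pool to $(0.25,0.15)$. ∎

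### C.2 Proof of Proposition 3.3

Take rooted connected graphs $a_1,a_2$ with $s$ nodes each, and a connected graph $Z$ with $c=n-2s$ nodes. Give all nodes distinct attributes. Let $\Omega$ consist of the graphs in which either both motifs hang from $Z$, or one hangs from $Z$ and the other hangs from it. Motifs always hang by their roots, so $|\Omega|=c^2+2sc$. Let $G$ be uniform on $\Omega$ and independent of $Y$.

In process $i$, let $G_c$ be $a_i$ together with anything that hangs from it. Its size is $s$ or $2s$. Moving this limb to any node outside it gives a member of $\Omega$ with the same $G_c$. Hence the placement is uniform given the split.

The two laws of $G_c$ differ. The two subgraphs are disjoint when both motifs hang from $Z$, which has probability $c/(c+2s)=1-2s/n$. ∎

### C.3 Proof of Lemma 4.2

We use three facts about a connected graph.

**(S1)** *Two sides are nested, are disjoint, or cover all nodes.* This holds because deleting two distinct bridges leaves three components in a row.

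**(S2)** *If neither side of a bridge is small, its endpoints lie in no small side.* Suppose a side $S$ of another bridge contains one endpoint. Then it contains both. Since the complement of $S$ is connected, $S$ contains a whole side of the first bridge.

**(S3)** *If the graph has more than $2t$ nodes, some node lies in no side of size at most $t$.* If such sides exist, take a maximal one, $S$, and let $z$ be the outer endpoint of its bridge. Another such side containing $z$ would be disjoint from $S$ by (S1). It would then be the complement of $S$, which is too large.

Suppose that $Uu=0$ and $u\neq0$. Set $u(a,b)=0$ when $|a|>\sigma$.

**Step 1: Freezing the small sides.** Let $D(T)$ be the number of small sides of $T$. For a split, let $D(a,b)$ count the small sides of $b$ and the small sides of $a$ that avoid its root. On passing to $a\circ_zb$, a side that gains $a$ or $b$ is no longer small, and the new bridge has no small side. Hence

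$$
D(a,b)=D(a\circ_zb)+\#\{\text{small sides of }b\text{ containing }z\}. \tag{4}
$$

Choose $(a_0,b_0)$ in the support of $u$ with the largest value $D^*$ of $D$. By (S3), it has a placement $T_0$ with $D(T_0)=D^*$.

Delete from $T_0$ all bridges that have no small side, and call the components *cells*. There are at least two cells. A cell is *heavy* if it has at least $s$ nodes and *light* otherwise. A node is *free* if it lies in no small side of $T_0$. By (S2), the endpoints of the deleted bridges are free. So every cell has a free node, and every small side of $T_0$ lies within one cell.

An *arrangement* is a graph obtained by joining all the cells into a tree, using edges between free nodes, so that every leaf cell is heavy. Below, "leaf" and "degree" refer to this tree of cells. The graph $T_0$ is an arrangement.

Let $T$ be any arrangement. The small sides of $T_0$ contain no free node, so they remain sides of $T$, and $D(T)\ge D^*$. A bridge of $T$ inside a cell is a bridge of $T_0$ with a small side. Its other side has more than $n-s>\sigma$ nodes, so it bounds no limb.

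Every limb of $T$ is therefore a union of cells and contains a leaf. Since $\sigma<2s$, it contains exactly one heavy cell. So it consists of a leaf followed by zero or more light cells of degree two.

Define the *leg* of a leaf to be that leaf together with the maximal sequence of light cells of degree two that follows it. If a limb $L$ is not a leg, the next cell is a small side of $T-L$ containing the placement. Then (4) gives $D(L,T-L)>D^*$, so $u(L,T-L)=0$. Calling $u(L,T-L)$ the *value* of the leg $L$, we conclude:

$$
\text{in every arrangement, the values of the legs sum to zero.} \tag{5}
$$

Removing a leg never creates a light leaf. Hence moving a leg to any free node outside it gives an arrangement in which it is again a leg, with the same value.

Call a leg *live* if its value is nonzero, and an arrangement *live* if it has a live leg. The arrangement $T_0$ is live.

**Step 2: Some live arrangement is a chain.** Consider the live arrangements with the fewest leaves, and suppose that they have at least three. Among them, choose an arrangement and a live leg $L$ whose leaf is as far as possible from the nearest cell of degree at least three.

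By (5), there is another live leg $L'$. It is disjoint from $L$, because there are at least three leaves. Move $L'$ to a free node in the leaf of $L$. That cell stops being a leaf, so by minimality the cell from which $L'$ was detached must become one. That cell therefore had degree two, and the cells of degree at least three are unchanged.

The leaf of $L'$ is now farther from them than the leaf of $L$ was, a contradiction. So some live arrangement has two leaves. We call an arrangement with two leaves a *chain*.

**Step 3: Rotating a chain.** Write an oriented chain as

$$
T=H_1e_1H_2\cdots e_{m-1}H_m .
$$

The $H_i$ are the heavy cells. Each *run* $e_i$ is a possibly empty sequence of light cells, together with the nodes at which the joining edges meet them. Its length is its number of cells, and $\bar e_i$ is its reversal.

The back leg is $H_1e_1$ and the front leg is $e_{m-1}H_m$. Let $\Phi(T)$ be the value of the front leg. By (5), the back leg has value $-\Phi(T)$.

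Let $\rho$ move the back leg to the node at which $H_m$ meets its joining edge. Then

$$
\rho T=H_2e_2\cdots H_m\bar e_1H_1,\qquad \Phi(\rho T)=-\Phi(T). \tag{6}
$$

If $T$ is live, the back legs of $T,\rho T,\dots,\rho^{m-1}T$ are all live, and together they cover every node. Thus $n\le m\sigma$, so $m\ge4$.

Call a chain *tidy* if the joining edges meet each heavy cell at a single node, its *port*. The chain $\rho^mT$ is always tidy. On tidy chains, $\rho$ preserves tidiness and ports. It always permutes the run lengths cyclically.

**Step 4: Carrying a leg along.** Let $T$ be a tidy chain with front leg $x$, and put $p=m-1\ge3$. Extend $H_1,\dots,H_p$ and $e_1,\dots,e_{p-1}$ to sequences $(J_i)_{i\in\mathbb Z}$ and $(d_i)_{i\in\mathbb Z}$ by

$$
J_{i+p}=J_i,\qquad d_{i+p-1}=\bar d_i .
$$

Joining heavy cells at their ports, define

$$
w_i=J_{i+1}d_{i+1}\cdots d_{i+p-1}J_{i+p},\qquad h_i=u(x,w_i).
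$$

Then $w_0=T-x$ and $h_0=\Phi(T)$. The graph $w_{i+1}$ arises from $w_i$ by moving its back leg to the front.

Fix $j$. For $j-p\le i\le j-1$, let $T_i$ be $w_i$ with $x$ attached at the port of $J_j$. For $i\le j-2$, the back leg of $w_i$ in $T_i$ and the front leg of $w_{i+1}$ in $T_{i+1}$ give the same split. Call its value $v_i$.

At the two extreme values of $i$, the leg $x$ covers one end of $w_i$, so $T_i$ has only two legs. Thus (5) reads

$$
h_{j-p}+v_{j-p}=0,\qquad h_i+v_{i-1}+v_i=0\quad(j-p<i<j-1),\qquad h_{j-1}+v_{j-2}=0 .
$$

The alternating sum eliminates the $v_i$:

$$
\sum_{i=j-p}^{j-1}(-1)^ih_i=0\qquad\text{for every }j. \tag{7}
$$

Subtracting consecutive instances gives

$$
h_{i+p}=(-1)^ph_i\qquad\text{for every }i. \tag{8}
$$

**Step 5: Reducing to one nonempty run.** Choose a live chain containing a run of the greatest length found in any live chain. By Step 3, we may assume that it is tidy and that this run is $e_{m-1}$. We claim that $e_1,\dots,e_{m-2}$ are empty.

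In the notation of Step 4, suppose that $d_j=r\,\ell\,r'$, where $\ell$ is a light cell. For $j-p+1\le i\le j-1$, attach $x$ to $w_i$ at a fixed free node of $\ell$. Each of these arrangements has three legs. As in Step 4, the back-leg term for $i$ equals the front-leg term for $i+1$. These terms cancel in the alternating sum, and two boundary terms remain.

For $i=j-p+1$, the front leg is $r'J_{j+1}$. Its removal leaves a path of cells containing the run $r\,\ell\,e_{m-1}$, which is longer than $e_{m-1}$. If this leg were live, moving it to an end of that path would give a live chain with a longer run. So its value is zero.

For $i=j-1$, the back leg is $J_jr$. Its removal leaves the run $\bar e_{m-1}\ell\,r'$, so its value is zero for the same reason. Therefore

$$
\sum_{i=j-p+1}^{j-1}(-1)^ih_i=0 .
$$

Comparing this with (7) at $j+1$ gives $h_j=0$.

If one of $e_1,\dots,e_{m-2}$ were nonempty, we would have $h_j=0$ on a whole residue class modulo $p-1$. That class contains a multiple of $p$, so (8) would give $h_0=0$. This contradicts liveness and proves the claim.

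**Step 6: The two signs disagree.** Rotate the chain from Step 5 once. Since $m\ge4$, the result is a live tidy chain whose first and last runs are empty. Rename it $T=H_1e_1\cdots e_{m-1}H_m$ and apply Step 4 to it.

Compare $\rho^mT$ with the chain obtained by attaching $x$ at the front port of $w_p$. Both have the heavy cells $H_1,\dots,H_m$ in this order, with the same ports. Their runs are, respectively,

$$
(\bar e_2,\dots,\bar e_{m-2},\bar e_{m-1},e_1)\qquad\text{and}\qquad(\bar e_2,\dots,\bar e_{m-2},e_1,e_{m-1}).
$$

These agree because $e_1$ and $e_{m-1}$ are empty. By (6) and (8),

$$
(-1)^m\Phi(T)=\Phi(\rho^mT)=h_p=(-1)^{m-1}\Phi(T).
$$

So $\Phi(T)=0$, a contradiction. ∎

### C.4 Proof of Theorem 4.1

(i) The nodes, their attributes and $Y$ are observed. Condition on them, and let $q$ be the conditional law of the split. The conditional law of the edge set is $Kq$. By (2) and Lemma 4.2, it determines $q$.

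(ii) Every placement has positive probability, so $g^*$ is stable. Let $g$ be any stable featurizer. Condition on the nodes and attributes, outside a null set, and let $\Omega$ be the finite set of possible graphs. Put

$$
S_g=\{(g(T),\,T-g(T)):T\in\Omega\}.
$$

By stability, every placement $T$ of a split in $S_g$ belongs to $\Omega$, and that split equals $(g(T),T-g(T))$. So each graph in $\Omega$ has exactly one limb whose split is in $S_g$, and the other graphs have none. In other words, $U\mathbf 1_{S_g}=\mathbf 1_\Omega$.

The same identity holds for $g^*$. Lemma 4.2 gives $S_g=S_{g^*}$, and hence $g=g^*$ on $\Omega$. Two laws with the same null sets have the same $\Omega$ for almost all attributes, which gives the last assertion of (ii).

For $\sigma\ge2s$, Proposition 3.3 provides two different laws of $G_c$ and two different stable featurizers for the same law of $(G,Y)$. ∎

### C.5 Proof of Corollary 4.3

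Condition on the nodes, the attributes and $Y$. Let $\hat q$ and $q$ be the laws of $\widehat F$ and $F$. The test says that $K\hat q=Kq$, which is equivalent to $\hat q=q$.

Sampling from the conditional law of $F$ given $(G,Y)$ passes the test. The statement about environment generation follows because distinct samples are independent.

Under (E), for almost every split drawn from $q$, the featurizer $g^*$ returns its rooted part at every placement. If $\hat q=q$, this applies to $\widehat F$. Since $G$ is a placement of $\widehat F$, the selected limb is $g^*(G)$. ∎

### C.6 Proof of Theorem 4.4

Constants $C$ depend only on $k$ and $\sigma$ and may change from line to line.

**Upper bound.** Put $r(T)=\sum_F|R(F,T)|$. We construct $R$ so that, for every law of the split,

$$
r(G)\le Cn^{k-1},\qquad \mathbb E\,r(G)^2\le Cn^{2k-3}. \tag{9}
$$

The estimator in (3) is bounded by $r(G)$ in absolute value, and $k-1\le2k-3$. Bernstein's inequality and a union bound then make all the empirical risks accurate to within $\varepsilon/2$, which proves (i). It suffices to establish (9) for graphs with exactly $n$ nodes.

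*Decomposing $K$.* Assembly preserves the blocks. If no block has more than $\sigma$ nodes, then $n\le(k+1)\sigma$, and any fixed left inverse will do.

Otherwise, let the *core* $Z$ be the smallest connected union of blocks that contains all blocks with more than $\sigma$ nodes. No limb meets $Z$. So $K$ is a direct sum over *classes*, each specified by $Z$ and the remaining blocks $B_1,\dots,B_j$, where $j\le k$.

For the induction we allow $Z$ to be any connected graph containing a block with more than $\sigma$ nodes. The graphs of the class join $Z,B_1,\dots,B_j$ into a tree. Its splits are the splits of these graphs that keep $Z$ in the second part. Put $c=|Z|$, so that $c\le n\le(k+1)c$. Let $d(\cdot)$ count the edges between $Z$ and the $B_i$.

We show by induction on $j$ that each class has a left inverse with $\ell_1$ operator norm at most $Cn^{j-1}$. For $j=0$ there are no splits, and we take $R=0$.

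Let $\Pi_i$ redraw uniformly the endpoint in $Z$ of the edge between $Z$ and $B_i$, if there is such an edge. Otherwise $\Pi_i$ does nothing. These operators act on both splits and graphs. They are commuting stochastic projections, and $\Pi_iK=K\Pi_i$ because the placement is uniform. With $\Pi=\Pi_1\cdots\Pi_j$,

$$
I=\Pi+\sum_{i=1}^j(I-\Pi_i)\Pi_1\cdots\Pi_{i-1}. \tag{10}
$$

Vectors in the range of $I-\Pi_i$ are supported on objects that have an edge between $Z$ and $B_i$. For each choice of that edge, absorb it and $B_i$ into the core. By induction, we get a map $R_i$ of norm at most $Cn^{j-2}$ that inverts $K$ on such vectors. Set $R_i=0$ on graphs without such an edge.

On the range of $\Pi$, contract $Z$ to one node and use total masses as coordinates. This preserves $\ell_1$ norms. For $F=(a,b)$, the matrix $K$ becomes

$$
\bar K(T,F)=\bar U(T,F)\,c^{\,d(T)-d(F)}/|b| ,
$$

where $\bar U$ is the incidence matrix of the contracted objects. The matrix $\bar U$ is injective because $K$ is. It does not depend on $Z$, and only finitely many such matrices occur for given $k$ and $\sigma$. So it has a left inverse $\bar U^+$ with entries bounded by $C$, and

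$$
R_0(F,T)=|b|\,c^{\,d(F)-d(T)}\,\bar U^+(F,T) \tag{11}
$$

is a left inverse of $\bar K$. By (10),

$$
R=R_0\Pi+\sum_iR_i(I-\Pi_i)\Pi_1\cdots\Pi_{i-1}
$$

is a left inverse of $K$. Since $d(F)\le j-1$,

$$
r(T)\le Cn^{j-d(T)}+Cn^{j-2}. \tag{12}
$$

As $d(T)\ge1$, this completes the induction and proves the first bound in (9).

*The second moment.* By (12), $r(T)\le Cn^{k-2}$ unless $j=k$ and $d(T)=1$. Consider a class with $j=k$.

Suppose first that every $B_i$ has at least $s$ nodes. Then $G_c$ is a single block, and $G_s$ already has an edge between $Z$ and some $B_i$. So $d(G)=1$ requires a placement outside $Z$, which has probability at most $C/n$ given the split. The contribution to $\mathbb E\,r(G)^2$ is at most $Cn^{2k-3}$.

Suppose instead that $|B_1|<s$. Consider the contracted graphs in which $B_1$ is a leaf attached to $Z$. Their limbs avoid $B_1$, and they all have $d(T)\ge2$. For each endpoint in $B_1$, their rows of $\bar U$ form the injective contracted matrix for $B_2,\dots,B_k$. These rows therefore determine the coordinates of all splits in which $B_1$ is such a leaf. This includes every split with $d(F)=k-1$.

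A left inverse can be chosen row by row, so we may take $\bar U^+(F,T)=0$ whenever $d(F)=k-1$ and $d(T)=1$. Then (11) gives $r(T)\le Cn^{k-2}$ throughout the class. This proves (9).

**Lower bound.** Take rooted, connected, bridgeless graphs $M_1,\dots,M_k$ with $s$ nodes each and distinct attributes. Let $Z$ be a cycle on $c=n-ks$ nodes. For a rooted graph $a$, define the linear operator $A_ab=\sum_{z\in b}a\circ_zb$. Terms in which both motifs land on $b$ cancel in a commutator, so

$$
[A_a,A_{a'}]=\sum_{z\in a'}A_{a\circ_za'}-\sum_{z\in a}A_{a'\circ_za}, \tag{13}
$$

where each composite keeps the root of its host. Write $A_i=A_{M_i}$, and expand

$$
\lambda=[\cdots[[A_1,A_2],A_3],\dots,A_k]=\sum_iA_i\,y_i
$$

by grouping words according to their first letter. By induction on $k$, the coefficients of $y_i$ sum to $1$ for $i=1$, to $-1$ for $i=2$, and to $0$ otherwise.

Let $h(M_i,b)$ be $c^{1-k}$ times the coefficient of $b$ in $y_iZ$. Every word of length $k-1$ produces $c(c+s)\cdots(c+(k-2)s)$ graphs, each once. Hence $|h|\le Cn^{1-k}$. The total mass of $h$ on $\{G_c=M_i\}$ is $\mu$ for $i=1$, $-\mu$ for $i=2$, and $0$ otherwise, where $\mu\ge1$.

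We have $Kh=c^{1-k}\lambda Z/(n-s)$. By (13), this vector is supported on graphs with $d(T)=1$. There are at most $Cn$ such graphs, and $|Kh|\le Cn^{-k}$.

Let $\mathcal S$ be the set of splits $(M_i,b)$ in which $b$ arises from $Z$ by attaching the other motifs in some order. Let $\mathcal S_1\subseteq\mathcal S$ consist of those with $d=1$. Then $|\mathcal S|\le Cn^{k-1}$ and $|\mathcal S_1|\le Cn$.

Let $q_0$ be the average of the uniform laws on $\mathcal S$ and $\mathcal S_1$. Then $|h|\le Cq_0$. Every graph in the support of $Kh$ is a placement of a split in $\mathcal S_1$, so $Kq_0\ge1/(Cn^2)$ on that support.

Define processes $P_\pm$ as follows. The label is a uniform sign, and given $Y=y$ the split has law $q_0\pm y\varepsilon h$. For $\varepsilon\le1/C$ these are probability laws bounded below by $q_0/2$. For one observation $(G,Y)$,

$$
\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le8\varepsilon^2\sum_T\frac{(Kh)(T)^2}{(Kq_0)(T)}\le C\varepsilon^2n^{3-2k}.
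$$

Renumbering the nodes at random cannot increase this divergence.

Let $f_\pm$ predict $\pm1$ on $M_1$, $\mp1$ on $M_2$, and $+1$ elsewhere. Under $P_\pm$, the error of $f_\mp$ exceeds that of $f_\pm$ by $2\mu\varepsilon>\varepsilon$. A successful learner therefore distinguishes $P_+$ from $P_-$ with probability at least $3/4$. Pinsker's inequality forces $N\ge n^{2k-3}/(C\varepsilon^2)$. ∎

### C.7 Proof of Theorem 4.5

Fix a detector. Call a split $(a,b)$ *good* if the detector accepts exactly one limb of $a\circ_zb$ for every $z$, and *bad* otherwise. We claim that for a good split the accepted limb always lies inside $a$.

By (S3), some node $z_0$ lies in no side of $b$ of size at most $\sigma$. The limbs of $a\circ_{z_0}b$ are then the limbs inside $a$ and the limbs of $b$.

Suppose that the accepted one is a limb $L$ of $b$, and let $z$ be the root of $L$. By (S2), $z$ lies in no small side of $b$. So every side of $a\circ_zb$ containing $z$ has at least $2s$ nodes and is not a limb. Every limb of $a\circ_zb$ is therefore a limb of $a\circ_{z_0}b$ other than $L$. None of them is accepted, which contradicts goodness.

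So the accepted limb lies inside $a$. It is present at every placement, which proves the claim.

Now suppose that the detector fails to accept exactly $G_c$ with probability greater than $\varepsilon$. Let $\beta$ be the probability of a bad split.

If $\beta>\varepsilon/(8s)$, each sample eliminates the detector with probability at least $\gamma\beta$. It survives the first step of Algorithm 2 with probability at most $e^{-N\gamma\varepsilon/(8s)}$.

If $\beta\le\varepsilon/(8s)$, then with probability at least $\varepsilon/2$ the split is good and the accepted limb is strictly smaller than $G_c$. By Chernoff's bounds, except with probability $e^{-N\varepsilon/16}+e^{-N\varepsilon/(24s)}$, at least $N\varepsilon/4$ samples are of this kind and at most $N\varepsilon/(4s)$ samples are bad.

Compared with $G_c$, each sample of the first kind loses at least one node. Each bad sample gains at most $\sigma-s<s$ nodes, and the remaining samples gain none. If the detector survives the first step, its total size is therefore smaller than that of the correct detector, and it is not returned.

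In either case, the detector is returned with probability at most $2e^{-N\gamma\varepsilon/(24s)}$. A union bound over $\mathcal D$ completes the proof. ∎
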